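# Nearly Optimal Communication for Multiple Splitting on Arbitrary Networks in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $K$ processors minimize a sum of convex functions over the unit ball of $\mathbb R^n$. Processor $i$ knows only the $i$-th function, whose gradient is $L_i$-Lipschitz and has norm at most $L_i$ at the origin. The price of sending a bit is given by an arbitrary metric on the processors. We prove that, if $\epsilon$ is at most a small constant times $\min_iL_i$ and $n$ is sufficiently large, the least expected cost of finding an $\epsilon$-optimal solution is $n\mathcal G/\sqrt\epsilon$, up to factors polylogarithmic in $\sum_iL_i/\epsilon$. Here $\mathcal G$ is the cost of the cheapest rooted spanning tree when each link is charged its length times the square root of the sum of the $L_i$ behind it. The upper bound is attained by one randomized algorithm whose iterates do not depend on the network. The lower bound allows arbitrary messages and unlimited local computation. When all $L_i=\ell$, it gives $\Omega(Kn\sqrt{\ell/\epsilon})$ bits with no logarithmic loss, even if every bit is broadcast. The threshold on $n$ is not explicit.

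## 1. Introduction

Sums of convex functions are often minimized by several processors, each of which knows one term. The terms may be losses on different parts of a data set, or a data-fitting term and several regularizers. We study the problem
$$\min_{x\in\mathbb B}\ F(x)\equiv\sum_{i=1}^Kf_i(x),\tag{1.1}$$
where $\mathbb B$ is the Euclidean unit ball of $\mathbb R^n$, $f_i$ is convex, $\nabla f_i$ is $L_i$-Lipschitz and $\|\nabla f_i(0)\|\le L_i$. We write $L(S)=\sum_{i\in S}L_i$, $L=\sum_iL_i$ and $L_{\min}=\min_iL_i$.

Goldfarb and Ma [15] gave accelerated splitting algorithms for sums of any number of terms. If all $L_i=\ell$ and $\mathbb B$ contains an unconstrained minimizer, their method FaMSA-s needs $O(\sqrt{K\ell/\epsilon})$ iterations. Each iteration solves $K$ subproblems and averages the solutions, so the method transmits $O(K^{3/2}n\sqrt{\ell/\epsilon})$ numbers. This leaves open how much could be saved by other subproblems, other messages or other ways of combining them. It also leaves open how the answer depends on $K$, on the individual $L_i$ and on the network.

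The familiar lower bounds restrict the algorithm. Woodworth and Srebro [25] showed that randomized methods need $\Omega(K\sqrt{\ell/\epsilon})$ calls to gradient or proximal oracles of the terms, and accelerated variance reduction nearly attains this [3]. Arjevani and Shamir [4] and Scaman et al. [20] bound the number of rounds under assumptions of linear-span type. Tyurin [22] treats networks of limited bandwidth whose messages are coordinates of vectors.

The study of unrestricted protocols began with Tsitsiklis and Luo [21]. For $K$ machines, Alistarh and Korhonen [2] proved a lower bound of order $Kn$ times a logarithm, and they left the dependence on conditioning open. The bounds of [12, 23] for regression and linear programming concern the regime in which the cost is superlinear in $n$.

We determine the cost of (1.1) in high dimension, for all $K$ and all networks, up to logarithmic factors. Let a bit sent from $i$ to $j$ cost $d(i,j)$, where $d$ is a metric. For a rooted spanning tree on the processors, let $\operatorname{par}(i)$ be the parent of $i$, and let $S_i$ consist of $i$ and its descendants. Define
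$$\mathcal G=\min_{\text{rooted trees}}\ \sum_{i\ne\text{root}}d(i,\operatorname{par}(i))\sqrt{L(S_i)}.\tag{1.2}$$
This is a concave-cost network design problem of the kind introduced by Gilbert [13]. Our main result, Theorem 4.4, concerns $\epsilon\le cL_{\min}$ and sufficiently large $n$. It states that the least expected cost of a randomized protocol lies between
$$\frac{c}{\log^4(2L/L_{\min})}\cdot\frac{n\mathcal G}{\sqrt\epsilon}\qquad\text{and}\qquad C\log^3(L/\epsilon)\cdot\frac{n\mathcal G}{\sqrt\epsilon},$$
where $c,C>0$ are absolute constants. With equal $L_i$, the volume transmitted by FaMSA-s therefore has nearly the optimal order on a path. On a square grid or a complete network it is too large by about $\sqrt K$.

The proof has two main parts. The first is a multilevel algorithm in which *every* set $S$ of processors takes part in only $O(\sqrt{L(S)/\epsilon}\,\log^2(L/\epsilon))$ iterations in expectation. Gradient sliding [17] gives guarantees of this form for two terms, and importance sampling [3] gives them for single terms. A network requires them for sets.

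The second part is a lower bound of $\Omega(Kn\sqrt{\ell/\epsilon})$ bits for $K$ players who share a blackboard. The factor $K$ does not follow from considering one cut at a time, because a protocol may spend its bits wherever the given instance is difficult. We need one distribution that is difficult for all players together. We use random projections, and show that $b$ bits reveal essentially only the first $O(1+b/(Kn))$ Krylov vectors of their sum.

Section 2 presents the algorithm and Section 3 proves the blackboard bound. Section 4 combines them on a general network. Section 5 treats nonsmooth functions, and Section 6 concludes.

## 2. A multilevel splitting algorithm

The following assumption is in force in Sections 2–4.

**Assumption 2.1.** We have $K\ge2$. Each $f_i:\mathbb R^n\to\mathbb R$ is convex and differentiable, $\nabla f_i$ is $L_i$-Lipschitz, and $\|\nabla f_i(0)\|\le L_i$. The numbers $L_i>0$ are known to all processors.

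A point $x\in\mathbb B$ is *$\epsilon$-optimal* if $F(x)\le\min_{\mathbb B}F+\epsilon$. In this section $0<\epsilon\le L_{\min}$. Set
$$J=\lceil\tfrac12\log_2(L/L_{\min})\rceil,\qquad p_j=2^{-j},\qquad a_j=\frac{p_j}{p_0+\dots+p_J}\quad(0\le j\le J).$$
Note that $a_j\ge p_j/2$.

**Definition 2.2.** A *query of level $j$* at $(x,w)$ selects each processor $i$ independently with probability $\pi_i=\min\{1,4^jL_i/L\}$ and returns
$$\Delta_j(x,w)=\sum_{i\text{ selected}}\frac{\nabla f_i(x)-\nabla f_i(w)}{\pi_i}.$$
We also put
$$V(x,w)=\sum_i\frac{\|\nabla f_i(x)-\nabla f_i(w)\|^2}{L_i},\qquad D(w,y)=F(w)-F(y)-\langle\nabla F(y),w-y\rangle.$$

**Lemma 2.3.** *The vector $\Delta_j(x,w)$ has mean $\nabla F(x)-\nabla F(w)$ and total variance at most $p_j^2LV(x,w)$. Moreover, $V(y,w)\le2D(w,y)$ and $V(x,w)\le2L\|x-y\|^2+4D(w,y)$.*

*Proof.* The first claim follows from independence and $1/\pi_i-1\le p_j^2L/L_i$. The second is the sum over $i$ of the standard inequality
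$$\|\nabla f_i(w)-\nabla f_i(y)\|^2/L_i\le2\big(f_i(w)-f_i(y)-\langle\nabla f_i(y),w-y\rangle\big);$$
see [19]. For the third, use $V(x,w)\le2V(x,y)+2V(y,w)$ and $V(x,y)\le L\|x-y\|^2$. ∎

The algorithm keeps $J+1$ reference points, which are refreshed at geometrically decreasing rates. It combines the negative momentum of [3], the random refreshing of [16], the nested estimators of [26] and the anchored proximal step of [1].

> **Algorithm 1 (multilevel splitting).**
> Set $\tau=\frac1{20}\sqrt{\epsilon/L}$ and $\sigma=100L\tau$. For $0\le j\le J$, set $w_j=z_j=0$ and $g_j=\nabla F(0)$. Repeat $T$ times:
>
> 1. Put $\bar w=\sum_ja_jw_j$, $\bar z=\sum_ja_jz_j$, $y=\tau\bar z+(1-\tau)\bar w$ and $g=g_0+\Delta_0(y,w_0)$.
> 2. Put $z=\arg\min_{u\in\mathbb B}\{\langle g,u\rangle+\frac\epsilon2\|u\|^2+\frac\sigma2\sum_ja_j\|u-z_j\|^2\}$ and $x=\tau z+(1-\tau)\bar w$.
> 3. Draw $h\in\{0,\dots,J\}$ with $\Pr(h\ge j)=p_j$. Put $g'=g_{h+1}+\Delta_h(x,w_{h+1})$ if $h<J$, and $g'=\nabla F(x)$ if $h=J$.
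> 4. For all $j\le h$, replace $(w_j,z_j,g_j)$ by $(x,z,g')$.
>
> Output $w_0$.

Let $x^*$ minimize $\Psi=F+\frac\epsilon2\|\cdot\|^2$ on $\mathbb B$. Define
$$\phi(w,z)=\Psi(w)-\Psi(x^*)+\tfrac12\tau(\sigma+\epsilon)\|z-x^*\|^2,\qquad\phi_j=\phi(w_j,z_j),$$
$$e_j=\big(g_j-\nabla F(w_j)\big)-\big(g_{j+1}-\nabla F(w_{j+1})\big),\qquad U=\sum_{j<J}\frac{\|e_j\|^2}{p_j^2}.$$
A superscript $+$ denotes a value after the current iteration. Expectations are over the whole run.

**Lemma 2.4.** *In every iteration,*
$$\mathbb E\Big[\phi(x,z)+\frac{2U^+}{25L}\Big]\le\mathbb E\Big[(1-\tau)\sum_ja_j\phi_j+\Big(1-\frac{p_J}2\Big)\frac{2U}{25L}\Big].$$

*Proof.* Put
$$\bar D=\sum_ja_jD(w_j,y),\qquad Z=\sum_ja_j\|z-z_j\|^2,\qquad W=\sum_{j<J}\|e_j\|^2/p_j.$$
Since $x-y=\tau(z-\bar z)$, we have $\|x-y\|^2\le\tau^2Z$. Smoothness and convexity give
$$\begin{aligned}F(x)&\le F(y)+\langle\nabla F(y),x-y\rangle+\tfrac12L\tau^2Z\\&\le\tau F(x^*)+\tau\langle\nabla F(y),z-x^*\rangle+(1-\tau)\Big(\sum_ja_jF(w_j)-\bar D\Big)+\tfrac12L\tau^2Z.\end{aligned}$$
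The objective in step 2 is $(\sigma+\epsilon)$-strongly convex, so
$$\langle g,z-x^*\rangle+\tfrac\epsilon2(\|z\|^2-\|x^*\|^2)\le\tfrac\sigma2\sum_ja_j\|z_j-x^*\|^2-\tfrac\sigma2Z-\tfrac{\sigma+\epsilon}2\|z-x^*\|^2.$$
Add $\tau$ times this inequality to the previous one. Using $\|x\|^2\le\tau\|z\|^2+(1-\tau)\sum_ja_j\|w_j\|^2$ and $\sigma\le(1-\tau)(\sigma+\epsilon)$, we get
$$\phi(x,z)\le(1-\tau)\sum_ja_j\phi_j-(1-\tau)\bar D-49L\tau^2Z-\tau\langle g-\nabla F(y),z-x^*\rangle.\tag{2.1}$$

We always have $g_J=\nabla F(w_J)$. Hence $g-\nabla F(y)=e'+\sum_{j<J}e_j$, where $e'$ is the sampling error of step 1. By Lemma 2.3, $\mathbb E\|e'\|^2\le4L\,\mathbb E\bar D$. Also $\mathbb E\langle e',\bar z-x^*\rangle=0$.

The pair $(e_j,z_j)$ is unchanged if $h<j$. It becomes $(0,z)$ if $h>j$. If $h=j$, then $z_j$ becomes $z$ and $e_j$ becomes the sampling error of step 3, which is drawn after $z$ is fixed. Since $h$ is independent of the past, induction gives $\mathbb E\langle e_j,z_j-x^*\rangle=0$ at all times.

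In expectation we may therefore replace $x^*$ by $\bar z$ in the term with $e'$, and by $z_j$ in the term with $e_j$. Young's inequality then gives
$$-\mathbb E\langle g-\nabla F(y),z-x^*\rangle\le\mathbb E\Big[\frac\sigma4Z+\frac2\sigma\|e'\|^2+\frac4\sigma W\Big].$$
As $\tau\le1/20$, (2.1) becomes
$$\mathbb E\phi(x,z)\le\mathbb E\Big[(1-\tau)\sum_ja_j\phi_j-0.87\bar D-24L\tau^2Z+\frac W{25L}\Big].\tag{2.2}$$
Finally, $\Pr(h=j)=p_{j+1}$ for $j<J$, so Lemma 2.3 yields
$$\mathbb EU^+\le\mathbb E\Big[U-W+L\sum_{j\ge1}p_jV(x,w_j)\Big]\le\mathbb E\big[U-W+8L\bar D+2L^2\tau^2Z\big].$$
Add $2/(25L)$ times this inequality to (2.2), and use $W\ge p_JU$. ∎

**Theorem 2.5.** *Let Assumption 2.1 hold, let $0<\epsilon\le L_{\min}$, and put*
$$\omega=\frac{\tau}{2(J+1)},\qquad T=\Big\lceil\frac1\omega\ln\frac{36(J+1)L}\epsilon\Big\rceil,\qquad\vartheta=\frac{\epsilon}{144(J+2)^2}.$$
*Algorithm 1 outputs an $\epsilon$-optimal point with probability at least $2/3$. This remains true if every query and every evaluation of $\nabla F$ is perturbed by a vector of norm at most $\vartheta$. For every nonempty set $S$ of processors, the expected number of iterations that involve a member of $S$ is*
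$$O\big(\sqrt{L(S)/\epsilon}\,\log^2(L/\epsilon)\big).$$

*Proof.* We have $p_J\ge\frac12\sqrt{L_{\min}/L}\ge2\omega$. Put $c_j=p_j/(p_j-\omega)$ and $\Gamma=\sum_jc_jp_j$. Then $1\le c_j\le1+2\omega/p_j\le2$, so $\Gamma\le(1+\tau)\sum_jp_j$. Consequently
$$c_j(1-p_j)+\Gamma(1-\tau)a_j\le c_j(1-p_j)+p_j=(1-\omega)c_j.$$
Let $\Phi=\sum_jc_j\phi_j+2\Gamma U/(25L)$. Since $\mathbb E\phi_j^+=(1-p_j)\mathbb E\phi_j+p_j\mathbb E\phi(x,z)$, Lemma 2.4 gives $\mathbb E\Phi^+\le(1-\omega)\mathbb E\Phi$. Initially $\Phi\le3(J+1)L$, so $\mathbb E\Phi\le\epsilon/12$ at the end.

In a perturbed run, define $e_j$ and $e'$ from the exact answers at the actual iterates. The vector $g$ contains at most $J+2$ perturbations, which add at most $2\tau(J+2)\vartheta$ to (2.2). Their total effect on $\mathbb E\Phi$ is at most $2\Gamma\tau(J+2)\vartheta/\omega\le\epsilon/12$. By Markov's inequality, $\Psi(w_0)-\Psi(x^*)\le\epsilon/2$ with probability at least $2/3$. In that case $w_0$ is $\epsilon$-optimal.

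For the last claim, put $s=\sqrt{L(S)/L}$ and note that $4^Js^2\ge1$. An iteration involves $S$ with probability at most
$$s^2+\sum_{j=0}^J2^{-j}\min\{1,4^js^2\}\le5s.$$
Multiplying by $T$ completes the proof. ∎

## 3. A lower bound for all multiple splitting algorithms

In a *blackboard protocol*, player $i$ knows $f_i$, and all players share random bits. At each step, the board and the random bits designate a player. That player appends one bit, which may also depend on its function. At the end a designated player computes the output. All maps are measurable and otherwise arbitrary. For fixed random bits, the inputs that produce a given board form a *rectangle* $A_1\times\dots\times A_K$.

In this section $K$ is fixed and $n\to\infty$, at first through multiples of $K$. Put $\alpha=1/K$ and $\beta=1-\alpha$. Let $P_1,\dots,P_K$ be independent, uniformly distributed orthogonal projections of rank $\alpha n$. Fix a unit vector $v$, and set
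$$H=\sum_iP_i,\qquad Y_i=P_i-\alpha I.$$
Random matrices with many eigenvalues near zero were used for oracle lower bounds in [7]. For matrices we write $\langle A,B\rangle=\operatorname{tr}A^\top B$.

A *word* is a nonempty sequence $w=(i_1,\dots,i_s)$ of players in which adjacent letters differ. It is *cyclic* if also $i_s\ne i_1$. We write $|w|=s$ and $w(Y)=Y_{i_1}\cdots Y_{i_s}$.

We use three known facts.

- **Concentration** [18, Chapter 5]. If $f(Y_1,\dots,Y_K)$ is 1-Lipschitz in the Frobenius norm, then $\Pr(|f-\mathbb Ef|>t)\le2e^{-cnt^2}$, with an absolute constant $c>0$.
- **Asymptotic freeness** [10]. For every word, $n^{-1}\mathbb E\operatorname{tr}w(Y)\to0$.
- **Carleman's inequality** [11, Section XI.6]. If a Hilbert–Schmidt operator $N$ is quasinilpotent, that is, has spectrum $\{0\}$, then $\|(I-zN)^{-1}\|\le\exp(\frac12+\frac12|z|^2\|N\|_F^2)$ for all $z\in\mathbb C$.

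By rotation invariance, $\mathbb Ew(Y)$ is a multiple of $I$. The first two facts therefore give $\langle u,w(Y)u'\rangle\to0$ in $L^2$, uniformly over unit vectors. By singular value decomposition,
$$\mathbb E\|Mw(Y)M'\|_F^2\le o(1)\,\|M\|_F^2\|M'\|_F^2\tag{3.1}$$
for deterministic $M,M'$. Integrating the concentration bound shows that, for every event $A$ of positive probability and every $p\ge1$,
$$\mathbb E\big[|f-\mathbb Ef|^p\mid A\big]^{1/p}\le C_p\operatorname{Lip}(f)\sqrt{\frac{1+\ln(1/\Pr A)}n}.\tag{3.2}$$

The first lemma finds Nesterov's tridiagonal matrix [19] inside $H$.

**Lemma 3.1.** *Let $u_0=v$ and $u_j=(-1)^j\beta^{1-j}\sum_{|w|=j}w(Y)v$ for $j\ge1$. Then*
$$Hu_0=u_0-u_1,\qquad Hu_j=\beta(2u_j-u_{j-1}-u_{j+1})\quad(j\ge1).$$
*In probability, $\langle u_i,u_j\rangle\to0$ for $i\ne j$, and $\|u_j\|^2\to\beta$ for $j\ge1$.*

*Proof.* We have $H=I+\sum_iY_i$ and $Y_i^2=(1-2\alpha)Y_i+\alpha\beta I$. Writing $G_j=\sum_{|w|=j}w(Y)$, we obtain
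$$HG_1=G_2+2\beta G_1+\beta I,\qquad HG_j=G_{j+1}+2\beta G_j+\beta^2G_{j-1}\quad(j\ge2).$$
These give the recurrences.

Repeated use of the identity for $Y_i^2$ writes $w(Y)^\top w'(Y)$ as $\mathbf 1_{w=w'}(\alpha\beta)^{|w|}I$ plus a linear combination of words. There are $K(K-1)^{j-1}$ words of length $j$, so (3.1) gives the limits. ∎

The next lemma is the source of the factor $K$.

**Lemma 3.2.** *Let $\Pr(Y_i\in A)=e^{-qn}$ and $m=\mathbb E[Y_i\mid Y_i\in A]$. For every real matrix $W$ with $I-W$ invertible,*
$$\langle W+W^\top-W^\top W,\ m+\alpha I\rangle+2\alpha\ln|\det(I-W)|\le2q.\tag{3.3}$$

*Proof.* Put $\Theta=I-(I-W)^\top(I-W)$. Realize $P_i$ as the projection onto the row space of a standard Gaussian $\alpha n\times n$ matrix $X$. Then $\mathbb E[X^\top X\mid P_i]=nP_i$. Two applications of Jensen's inequality give
$$e^{-qn}e^{\frac n2\langle\Theta,m+\alpha I\rangle}\le\mathbb Ee^{\frac n2\langle\Theta,P_i\rangle}\le\mathbb Ee^{\frac12\langle\Theta,X^\top X\rangle}=|\det(I-W)|^{-\alpha n}.$$
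Take logarithms. ∎

Fix a constant $Q>0$. For a rectangle $R$, let $\mathbb E_R$ denote expectation conditional on $R$, and put $m_i=\mathbb E_RY_i$. The $Y_i$ are independent given $R$. Each $m_i$ is symmetric, with $\|m_i\|\le1$ and $\operatorname{tr}m_i=0$. We call $R$ *pure* if
$$\mathbb E_R|\langle U,Y_i-m_i\rangle|\le n^{-1/8}\quad\text{for all }i\text{ and all }U\text{ with }\|U\|_F=1.$$
We call it *good* if it is pure and $\Pr R\ge e^{-Qn}$.

On a good rectangle, the moments of $Y_i$ are close to those of its mean plus an unconditioned copy.

**Lemma 3.3.** *Fix an integer $a\ge1$. Uniformly over good rectangles, $\|m_i\|_F$ and $\|\mathbb E(m_i+Y_i)^{\otimes a}\|_F$ are bounded, and*
$$\big\|\mathbb E_RY_i^{\otimes a}-\mathbb E(m_i+Y_i)^{\otimes a}\big\|_F\to0.$$

*Proof.* We drop the index $i$. Applying (3.2) to linear functions shows that $\|m\|_F$ is bounded. It also bounds each conditional moment of $\langle U,Y-m\rangle$, uniformly over $\|U\|_F=1$.

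Let $Z$ have either the unconditioned law of $Y$ or the conditional law of $Y-m$. In both cases $\|Z\|_F\le2\sqrt n$, and
$$\sup_{\|U\|_F=1}\mathbb E|\langle U,Z\rangle|^a\to0.$$
In the first case this follows from concentration. In the second it follows by interpolating between purity and the bounded moment of order $2a$.

Hence the functions $f_\pm(M)=\big(\mathbb E_Z\max\{\pm\langle M,Z\rangle,0\}^a\big)^{1/a}$ have Lipschitz constant $o(1)$. The numbers $\mathbb Ef_\pm(Y)$ are bounded, by concentration and $\|Z\|_F\le2\sqrt n$. By (3.2), both $\mathbb E_Rf_\pm(Y-m)^a$ and $\mathbb Ef_\pm(Y)^a$ equal $(\mathbb Ef_\pm(Y))^a+o(1)$.

Now $\langle M^{\otimes a},\mathbb EZ^{\otimes a}\rangle=f_+(M)^a+(-1)^af_-(M)^a$, so
$$\big\langle\mathbb E_R(Y-m)^{\otimes a}-\mathbb EY^{\otimes a},\ \mathbb EZ^{\otimes a}\big\rangle\to0.$$
Subtracting the two choices of $Z$ gives $\|\mathbb E_R(Y-m)^{\otimes a}-\mathbb EY^{\otimes a}\|_F\to0$. The first choice also shows that $\|\mathbb EY^{\otimes a}\|_F$ is bounded. These statements hold for every $a$, so expanding $(m+(Y-m))^{\otimes a}$ proves the lemma. ∎

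**Lemma 3.4.** *Fix a word $w$. The following statements hold uniformly over good rectangles.*

(i) *Uniformly over $u,u'\in\mathbb B$, we have $\mathbb E_R\langle u,(w(Y)-w(m))u'\rangle^2\to0$.*

(ii) *If $w$ is cyclic and $\xi=\operatorname{tr}w(Y)$, then $\mathbb E\xi^2$ is bounded, and*
$$\mathbb E_R\xi=\mathbb E\xi+\operatorname{tr}w(m)+o(1),\qquad\operatorname{Var}_R\xi=\operatorname{Var}\xi+o(1).$$

*Proof.* Suppose the indices of several tensors are contracted in pairs, and each pair joins two different tensors. The result is then at most the product of the Frobenius norms in absolute value. Indeed, merge two tensors along all their shared indices, use $\|AB\|_F\le\|A\|_F\|B\|_F$, and repeat.

By independence, the first two moments of $\langle u,w(Y)u'\rangle$ are contractions of one moment tensor per player with copies of $u$ and $u'$. Adjacent letters differ, so no tensor is contracted with itself. The same holds for $\xi$ when $w$ is cyclic. By Lemma 3.3, all these moments are bounded. They change by $o(1)$ if the conditioned $Y$ is replaced by $m+Y$ with $Y$ unconditioned. It remains to study $w(m+Y)$.

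For (i), expand $u^\top w(m+Y)u'$. Every term other than $u^\top w(m)u'$ contains a factor $Mw'(Y)M'$, where $w'$ is a word and $M,M'$ are deterministic with bounded Frobenius norms. Here we allow $M=u^\top$ and $M'=u'$. The other factors have operator norm at most one, so (3.1) applies.

For (ii), it suffices to show that
$$\operatorname{tr}w(m+Y)-\operatorname{tr}w(m)-\operatorname{tr}w(Y)\to0\quad\text{in }L^2.$$
After a cyclic shift, each remaining term has the form $\operatorname{tr}(M_1w_1(Y)\cdots M_sw_s(Y))$. The $w_j$ are words and the $M_j$ are nonempty products of the $m_i$. Both $\|M_j\|_F$ and $|\operatorname{tr}M_j|$ are bounded; for a single factor we use $\operatorname{tr}m_i=0$. The term is thus $O(1)$-Lipschitz, and its variance is $O(1/n)$.

Its mean tends to zero for $s=1$ by asymptotic freeness. For $s\ge3$ the term is at most $\|M_1w_1(Y)M_2\|_F\|M_3\|_F$ in absolute value, and (3.1) applies. For $s=2$, invariance under orthogonal conjugation gives scalars $b_1,b_2,b_3$ with
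$$\mathbb E[w_1(Y)Mw_2(Y)]=b_1M+b_2M^\top+b_3(\operatorname{tr}M)I\quad\text{for all }M.$$
Taking $M=e_1e_2^\top$ gives $b_1=\mathbb E[w_1(Y)_{11}w_2(Y)_{22}]$ and $b_2=\mathbb E[w_1(Y)_{21}w_2(Y)_{21}]$. Both tend to zero. Taking $M=I$ gives $b_3=O(1/n)$. The mean therefore tends to zero in this case too. ∎

**Lemma 3.5.** *Consider a sequence of good rectangles with $n\to\infty$. Suppose that $\langle v,w(m)v\rangle\to0$ for every word, and that $\operatorname{tr}w(m)\to0$ for every cyclic word. Then, for all $k\ge1$ and $s>0$,*
$$\limsup\Big\|\sum_{|w|=k}w(m)v\Big\|\le s^{-k}\exp\Big(\frac12+\frac{s^2Q}K\Big).$$

*Proof.* We first pass to a limit, along a subsequence that attains the limit superior. The matrices $vv^\top+\sum_im_i^2$ have trace at most some constant $C$. Identify $\mathbb R^n$ with the first $n$ coordinates of $\ell^2$ through an eigenbasis of this matrix, ordered by decreasing eigenvalue. On the coordinates after the $r$-th, both $v$ and the restrictions of the $m_i$ have norm at most $\sqrt{C/r}$. Hence, along a further subsequence, $v$ converges in norm and the $m_i$ converge in operator norm. We may also assume that $-n^{-1}\ln\Pr(Y_i\in A_i)\to q_i$, where $\sum_iq_i\le Q$.

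We keep the names $v,m_i$ for the limits. The $m_i$ are self-adjoint and Hilbert–Schmidt. Convergence also holds in the Schatten 3-norm, because $\|A\|_3^3\le\|A\|\|A\|_F^2$. Therefore
$$\langle v,w(m)v\rangle=0\ \text{ for all words},\qquad\operatorname{tr}w(m)=0\ \text{ for all cyclic words with }|w|\ge3.\tag{3.4}$$
Inequality (3.3) passes to the limit for $W$ supported on finitely many coordinates. By continuity in the trace norm, it holds for all finite-rank $W$ with $I-W$ invertible.

Let $V_i$ be the closed span of the vectors $w(m)v$ for which $w$ begins with $i$. If $w$ and $w'$ begin with different letters, then $w$ reversed and followed by $w'$ is a word. So (3.4) shows that $\mathbb Rv,V_1,\dots,V_K$ are mutually orthogonal. Let $\Pi_i$ project onto $\mathbb Rv\oplus\bigoplus_{j\ne i}V_j$, and define
$$N=\sum_im_i\Pi_i.$$
The range of $m_i\Pi_i$ lies in $V_i$. It follows that $\Pi_im_i\Pi_i=0$ and $\|N\|_F^2=\sum_i\|m_i\Pi_i\|_F^2$. By induction, $N^kv=\sum_{|w|=k}w(m)v$.

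Next we bound $\|N\|_F$. Let $\Pi$ project onto a finite-dimensional subspace of the range of $\Pi_i$, and take $W=\alpha^{-1}m_i\Pi$. Then $W^2=0$, so $\operatorname{tr}W=0$ and $\det(I-W)=1$. Moreover,
$$\langle W^\top W,m_i\rangle=0,\qquad\langle W,m_i\rangle=\alpha\|W\|_F^2=\alpha^{-1}\|m_i\Pi\|_F^2.$$
Thus (3.3) reads $\|m_i\Pi\|_F^2\le2\alpha q_i$. Letting $\Pi$ increase to $\Pi_i$ and summing over $i$, we obtain
$$\|N\|_F^2\le2Q/K.\tag{3.5}$$

It remains to show that $N$ is quasinilpotent. On $(\ell^2)^K$ consider the non-backtracking operator $(By)_i=m_i\sum_{j\ne i}y_j$; compare [6]. The trace of $B^r$ is the sum of $\operatorname{tr}w(m)$ over the cyclic words of length $r$, so it vanishes for $r\ge3$. By Lidskii's theorem, the nonzero eigenvalues of $B$, counted with multiplicity, satisfy $\sum\lambda^r=0$ for all $r\ge3$. The meromorphic function $\sum(\lambda z)^3/(1-\lambda z)$ then vanishes identically. It would have a pole at each $1/\lambda$, so there are no such eigenvalues. Since $B$ is compact, it is quasinilpotent.

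The restriction of $N$ to $\bigoplus_iV_i$ is unitarily equivalent to the restriction of $B$ to its invariant subspace $V_1\times\dots\times V_K$. The range of $N$ lies in $\bigoplus_iV_i$. Hence $\|N^r\|\le\|B^{r-1}\|\|N\|$, and $N$ is quasinilpotent. Carleman's inequality, (3.5) and Cauchy's estimate on $|z|=s$ now give the claimed bound for $\|N^k\|$. ∎

The next proof borrows two ideas. Refining a protocol until its conditional distributions have no direction of large variance is a device of Girish, Sinha, Tal and Wu [14]. The principle that a statistic still fluctuates on a large rectangle underlies the Gap-Hamming bounds of Chakrabarti and Regev [8] and Vidick [24].

**Theorem 3.6.** *Fix $K\ge2$ and $k\ge1$. For each multiple $n$ of $K$, partition the inputs $(P_1,\dots,P_K)$ into at most $2^{Knk/100}$ rectangles, and let $x\in\mathbb B$ be constant on each of them. Then*
$$\Pr\big(|\langle x,u_k\rangle|>2^{-k}\big)\to0\qquad(n\to\infty).$$

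*Proof.* We refine the partition in $\lceil\sqrt n\rceil$ rounds. In each round, every impure rectangle is split by the sign of a functional $\langle U,Y_i-m_i\rangle$ that violates purity. The two parts are rectangles.

Let $\Xi$ be the mean of $\sum_i\|m_i\|_F^2$ over the rectangle containing a random input. By orthogonality of martingale increments, a round increases $\Xi$ by at least $n^{-1/4}$ times the total probability of the impure rectangles. On the other hand, (3.2) gives $\sum_i\|m_i\|_F^2\le C(K+\ln(1/\Pr R))/n$. The mean of $\ln(1/\Pr R)$ is at most the logarithm of the number of rectangles, so $\Xi$ stays bounded. The impure probability never increases, and it is therefore $O(n^{-1/4})$ at the end.

Take $Q=Kk/128$. Since $(\ln2)/100<1/128$, the rectangles of probability below $e^{-Qn}$ have total probability $o(1)$. So the random rectangle $R$ is good with probability $1-o(1)$.

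For every word, (3.1) and Lemma 3.4(i) give $\langle v,w(m)v\rangle\to0$ in probability. For a cyclic word, Lemma 3.4(ii) gives
$$\operatorname{Var}(\mathbb E_R\xi)=\operatorname{Var}\xi-\mathbb E\operatorname{Var}_R\xi\to0.$$
Hence $\operatorname{tr}w(m)\to0$ in probability as well.

Suppose that the conclusion fails along a subsequence. By Lemma 3.4(i), the inequality
$$\beta^{1-k}\Big\|\sum_{|w|=k}w(m)v\Big\|\ge0.9\cdot2^{-k}\tag{3.6}$$
then holds with probability bounded away from zero. A diagonal argument yields a sequence of good rectangles that satisfies (3.6) and the hypotheses of Lemma 3.5. Apply that lemma with $s=8$, and use $\beta\ge1/2$. The left side of (3.6) has limit superior at most
$$2^{k-1}8^{-k}e^{(k+1)/2}=\frac{\sqrt e}2\Big(\frac{\sqrt e}4\Big)^k<0.9\cdot2^{-k},$$
a contradiction. ∎

**Theorem 3.7.** *There are absolute constants $c_0,c_1\in(0,1)$ with the following property. Let $K\ge2$, $0<\mu\le c_0\ell$ and $0<\epsilon\le c_0\mu$, and let $n\ge n_0(K,\ell,\mu,\epsilon)$. Suppose that a blackboard protocol finds an $\epsilon$-optimal point with probability at least $2/3$ whenever the $f_i$ are quadratics satisfying Assumption 2.1 with $L_i=\ell$, and $F$ is $\mu$-strongly convex. Then, on some such input, the expected number of bits written is at least*
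$$c_1Kn\sqrt{\ell/\mu}\,\ln(\mu/\epsilon).$$
*In particular, taking $\mu=\epsilon/c_0$, the class of Assumption 2.1 with $L_i=\ell$ requires $\Omega(Kn\sqrt{\ell/\epsilon})$ bits when $\epsilon\le c_0^2\ell$ and $n$ is sufficiently large.*

*Proof.* By padding with fewer than $K$ coordinates, we may assume that $K$ divides $n$. Put $\lambda=\ell/2$ and $\eta=\mu/\lambda$. Let $\theta\in(0,1)$ solve $\beta(1-\theta)^2=\eta\theta$. Then
$$1-\theta\le\ln(1/\theta)\le(1-\theta)/\sqrt\theta\le\sqrt{2\eta}.$$
With $t=\frac12\sqrt{1-\theta}$ and $\gamma=t(1+\eta-\theta)$, define
$$f_i(x)=\frac\lambda2\|P_ix\|^2+\frac\mu{2K}\|x\|^2-\frac{\lambda\gamma}K\langle v,x\rangle.\tag{3.7}$$
These functions are admissible. The unconstrained minimizer of their sum is $x^*=\gamma(H+\eta I)^{-1}v$.

Put $x^r=t\big(u_0+\beta^{-1}\sum_{j=1}^r\theta^ju_j\big)$. Lemma 3.1 gives
$$(H+\eta I)x^r-\gamma v=t\theta^r(\theta u_r-u_{r+1}).$$
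Hence $\|x^r-x^*\|\le\theta^r/\eta$ with probability tending to one. As $r$ is arbitrary, we have in probability
$$\langle x^*,u_j\rangle\to t\theta^j,\qquad\|x^*\|^2\to t^2\Big(1+\frac{\theta^2}{\beta(1-\theta^2)}\Big)\le\frac14.\tag{3.8}$$

Let $k$ be the largest integer with $\theta^{2k}\ge200\epsilon/\mu$. If $c_0$ is small enough, then
$$\log_2(1/\theta)\le\frac1{200},\qquad k\ge1200,\qquad k=\Omega\big(\sqrt{\ell/\mu}\,\ln(\mu/\epsilon)\big).$$
When $x^*\in\mathbb B$, strong convexity places every $\epsilon$-optimal point within $\theta^k/10$ of $x^*$.

Suppose that the expected length is at most $Knk/600$ on every input, for infinitely many $n$. Abort the protocol if it is about to exceed $Knk/200$ bits. It still succeeds with probability at least $1/3$. Fix the random bits so that this remains true for the random input (3.7).

Let the final player write down the nearest point $\hat x$ in a $(\theta^k/10)$-net of $\mathbb B$, and put $\hat x=0$ after an abort. The net can be chosen with at most $(30\theta^{-k})^n$ points, so this takes at most $n(6+k/200)\le Knk/200$ bits. The board now has at most $Knk/100$ bits and determines $\hat x$. Moreover, $\|\hat x-x^*\|\le\theta^k/5$ with probability at least $1/3-o(1)$.

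Since $t^2/(1-\theta^2)>1/8$, there is an $r$ with $\sum_{j=k}^rt^2\theta^{2j}\ge\theta^{2k}/9$. Theorem 3.6 applies to each $j\in[k,r]$. Thus, with probability tending to one, $|\langle\hat x,u_j\rangle|\le2^{-j}$ for all these $j$. By Lemma 3.1, the Gram matrix of $u_k,\dots,u_r$ is at most $I$ with probability tending to one. Together with (3.8), this gives
$$\|\hat x-x^*\|\ge\theta^k/3-2^{1-k}-o(1)>\theta^k/5$$
with probability tending to one, a contradiction. ∎

## 4. Multiple splitting on a network

Let $d$ be a metric on the processors. For a network with priced links, $d$ is the shortest-path metric.

**Definition 4.1.** In a *network protocol*, one processor is active at a time, starting with a fixed one. It knows its function, the messages it has sent and received, and the shared random bits. It either outputs a point or sends a message, whose receiver becomes active. A message is a self-delimiting bit string that begins with the names of its sender $i$ and its receiver $j$. It costs $d(i,j)$ per bit.

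The cost of a protocol is the supremum of its expected cost over inputs satisfying Assumption 2.1. Let $\operatorname{Cost}(n,\epsilon)$ be the infimum of the costs of protocols that, on every such input, output an $\epsilon$-optimal point with probability at least $2/3$.

We connect this quantity to $\mathcal G$ through a packing problem. For $k\ge2$ disjoint nonempty sets $G_1,\dots,G_k$ of processors, let $r$ be the least distance between two of them, and let $\ell=\min_jL(G_j)$. Let $\mathcal P$ be the maximum of $rk\sqrt\ell$ over all such families. Cutting a network around its terminals, as we do next, is an approach used in [9].

**Lemma 4.2.** *If $\epsilon\le c_0^2L_{\min}$ and $n$ is sufficiently large, then $\operatorname{Cost}(n,\epsilon)=\Omega(n\mathcal P/\sqrt\epsilon)$, with an absolute constant.*

*Proof.* Take a family that attains $\mathcal P$, and consider $k$ blackboard players with functions $\varphi_1,\dots,\varphi_k$ that are admissible with constant $\ell$. Give processor $i\in G_j$ the function $(L_i/L(G_j))\varphi_j$. Give all other processors the zero function. This input satisfies Assumption 2.1 and has the same sum.

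Draw $\rho$ uniformly from $(0,r/2)$. Player $j$ simulates all processors within distance $\rho$ of $G_j$. These regions are disjoint. Processors outside them have known functions and are simulated by everyone. Whenever a message leaves a region, its player writes it on the board, preceded by one bit that distinguishes a message from termination. This is a valid blackboard protocol.

A processor $a$ is at distance less than $r/2$ from at most one $G_j$. Hence a message from $a$ to $b$ is written with probability at most $2d(a,b)/r$. The expected length of the board is therefore at most $1$ plus $4/r$ times the network cost. Now apply Theorem 3.7 with $k$ players. ∎

The next proof uses region growing [5].

**Lemma 4.3.** *With $\Lambda=\log_2(2L/L_{\min})$, we have $\mathcal G=O(\Lambda^4\mathcal P)$.*

*Proof.* Let $\delta$ be the diameter of the metric, and put
$$s_j=(9\Lambda)^j\frac{\delta L_{\min}}{\Lambda L}\qquad(j\ge0).$$
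Before stage $j$, the processors are partitioned into clusters. Each cluster is a rooted tree whose members lie within $s_j/4$ of its root. Initially all clusters are singletons. The *load* of a set $S$ is $L(S)$.

In stage $j$, choose a remaining root $a$. Let $C_t$ be the union of the remaining clusters whose roots lie within $ts_j$ of $a$. Take the least integer $t\ge0$ with $L(C_{t+1})\le2L(C_t)$. Each failure doubles the load, so $t+1\le\Lambda$. Make $C_{t+1}$ a new cluster, and call $C_t$ its *core*. Attach the roots of its old clusters to the root of its heaviest old cluster, breaking ties by a fixed order. Remove the new cluster and repeat until nothing remains.

The new edges have length at most $2\Lambda s_j$. The new radii are at most $2\Lambda s_j+s_j/4\le s_{j+1}/4$, as required.

Old roots in different cores are more than $s_j$ apart, so different cores are at distance at least $s_j/2$. Let $\ell_1\ge\ell_2\ge\cdots$ be the loads of the new clusters. For $k\ge2$, the cores of the first $k$ clusters give $(s_j/2)k\sqrt{\ell_k/2}\le\mathcal P$. Since $\ln K\le\Lambda$,
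$$\sum_{k\ge2}\sqrt{\ell_k}\le3\Lambda\mathcal P/s_j.$$
In the next stage, the heaviest cluster is not attached to another one. A cluster that is attached never gains further descendants. So the edges of stage $j+1$ contribute at most
$$2\Lambda s_{j+1}\cdot3\Lambda\mathcal P/s_j=54\Lambda^3\mathcal P$$
to (1.2). Stage 0 contributes at most $2\Lambda s_0\sum_i\sqrt{L_i}\le2\delta\sqrt{L_{\min}}\le\mathcal P$. Finally, $s_j\ge\delta$ for $j=\lceil\Lambda\rceil$, and that stage leaves a single cluster. ∎

**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. Let $K\ge2$, let $d$ be any metric on the processors, let $L_1,\dots,L_K>0$, and let $0<\epsilon\le cL_{\min}$. Then, for all $n$ that are sufficiently large in terms of these data,*
$$\frac{c}{\log^4(2L/L_{\min})}\cdot\frac{n\mathcal G}{\sqrt\epsilon}\ \le\ \operatorname{Cost}(n,\epsilon)\ \le\ C\log^3(L/\epsilon)\cdot\frac{n\mathcal G}{\sqrt\epsilon}.$$
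*The upper bound holds for every $n$.*

*Proof.* The lower bound follows from Lemmas 4.2 and 4.3.

For the upper bound, let the root of a tree attaining (1.2) run Algorithm 1. The shared random bits determine the selected processors. To answer a query, traverse the subtree that joins them to the root. Send the number of the query and its two points downward, and send partial sums upward. Evaluate $\nabla F$ in the same way. The edge above $i$ is used only when $S_i$ is involved. By Theorem 2.5, it carries $O(\sqrt{L(S_i)/\epsilon}\,\log^2(L/\epsilon))$ messages in expectation.

The query points lie in $\mathbb B$, and $\sum_iL_i/\pi_i\le KL$. Round the points to accuracy $\vartheta/(4KL)$. Round each partial sum, whose norm is $O(KL)$, to accuracy $\vartheta/(2K)$. The total error in an answer is then at most $\vartheta$.

A vector of norm at most $A$ can be encoded to accuracy $\delta\le A$ with $\lceil n\log_2(3A/\delta)\rceil$ bits. Since $K$ and $J$ are at most $L/\epsilon$, each message has $O(n\log(L/\epsilon))$ bits. Summing over the edges proves the upper bound. ∎

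**Remark 4.5.** If all distances equal one, then $\mathcal G=\sum_i\sqrt{L_i}-\max_i\sqrt{L_i}$.

Now let all $L_i=\ell$. On a path with unit links, $\mathcal G=\Theta(K^{3/2}\sqrt\ell)$. The path itself gives the upper bound. For the lower bound, the tree edges that cross the $j$-th link carry total load at least $\min\{j,K-j\}\ell$. On a square grid, $(K-1)\sqrt\ell\le\mathcal G=O(K\sqrt\ell\log K)$, since each level of a quadtree contributes $O(K\sqrt\ell)$.

All three networks have a minimum spanning tree of length $K-1$, so one averaging step costs the same on each. Their optimization costs nevertheless differ by a factor of about $\sqrt K$.

## 5. Multiple splitting for nonsmooth problems

Goldfarb and Ma [15] handle nonsmooth terms by smoothing them. On a complete network with equal Lipschitz constants, smoothing followed by Algorithm 1 is nearly optimal among all protocols.

**Theorem 5.1.** *Let $K\ge2$, let all distances equal one, and let the $f_i$ be arbitrary convex $M$-Lipschitz functions on $\mathbb B$. There are absolute constants $c,C>0$ such that, for $0<\epsilon\le cM$ and $n\ge n_0(K,M/\epsilon)$, the least expected cost of finding an $\epsilon$-optimal point with probability at least $2/3$ lies between*
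$$c\,\frac{K^{3/2}nM}\epsilon\qquad\text{and}\qquad C\,\frac{K^{3/2}nM}\epsilon\log^3\frac{KM}\epsilon.$$

*Proof.* For the upper bound, extend each $f_i$ to a convex $M$-Lipschitz function on $\mathbb R^n$. Replace it by its Moreau envelope with smoothness constant $\ell=KM^2/\epsilon$. The envelopes satisfy Assumption 2.1, and their sum lies between $F-\epsilon/2$ and $F$. Apply Theorem 4.4 with accuracy $\epsilon/2$.

For the lower bound, take $\mu=\epsilon/c_0$ and $\lambda=KM^2/(4\mu)$ in the proof of Theorem 3.7. Its hypotheses hold if $c$ is small. In (3.7), replace $\frac\lambda2\|P_ix\|^2$ by $\chi(\|P_ix\|)$. Here $\chi(s)=\lambda s^2/2$ for $s\le M/(2\lambda)$, and $\chi$ continues linearly with slope $M/2$. Since $\gamma\le\sqrt\eta$, the new functions have Lipschitz constant at most $M/2+\mu/K+M/(2\sqrt K)\le M$ on $\mathbb B$.

Let $x^*=\gamma(H+\eta I)^{-1}v$ as before. By symmetry and (3.8),
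$$\mathbb E\|P_ix^*\|^2=\frac{\mathbb E\langle x^*,Hx^*\rangle}K\le\frac{\gamma\,\mathbb E\langle v,x^*\rangle}K\to\frac{\gamma t}K\le\frac{3\eta}{4K}.$$
The quantity $\|P_ix^*\|^2$ is a Lipschitz function of the projections, with a constant independent of $n$. By concentration, with probability tending to one, $\|P_ix^*\|^2<\eta/K=(M/(2\lambda))^2$ for all $i$. In that case $x^*$ also minimizes the modified sum, which is still $\mu$-strongly convex.

The rest of the proof of Theorem 3.7 used only these two properties of $F$. It gives a blackboard lower bound of $\Omega(Kn\sqrt{\lambda/\mu})=\Omega(K^{3/2}nM/\epsilon)$. Writing every message on the board transfers this bound to the network. ∎

## 6. Conclusions

For high dimension and $\epsilon\le cL_{\min}$, the communication needed to minimize a sum of $K$ smooth convex functions is determined, up to logarithmic factors, by the tree problem (1.2). One multilevel algorithm attains this cost on every network. No choice of subproblems or message encodings improves on it by more than those factors.

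Two limitations remain. The threshold on $n$ comes from a compactness argument, and we have not shown it to be polynomial in $K$ and $L/\epsilon$. We also do not know which of the logarithmic factors in Theorem 4.4 are necessary.
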